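\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Regret for Hierarchical Experts Bandit Problem\\ with Bad Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical experts bandit problem, a decision passes through $R$ layers of $L$ experts before one of $K$ arms is played. We determine how the best possible regret over $n$ rounds depends on $R$ when up to $b\ge1$ unknown experts in each layer behave arbitrarily. There are two thresholds. On a fixed instance, logarithmic regret is possible if and only if $L>2b$. The optimal coefficient of $\ln n$ is then of order $\sum_i 1/\Delta_i+R/\Delta_{\max}$, where the $\Delta_i$ are the gaps of the arms. Otherwise the regret is $\Omega(\sqrt n)$. In the worst case over instances, one bad expert per layer costs a factor $\sqrt R$ for fixed $K$, while two or more cost a factor exponential in $R$: the minimax regret is then $\tilde\Theta(\min\{n,\sqrt{K\lambda^R n}\})$ with $\lambda=(L-1)/(L-b)$. The lower bounds hold for all strategies. The upper bounds are attained by deterministic strategies that observe only selections and rewards.
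\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner plays one of $K$ arms in each of $n$ rounds and receives a random reward from that arm. Its \textit{regret} is the expected reward it loses by not always playing the best arm. The optimal regret is of order $\ln n$ on a fixed instance and of order $\sqrt{Kn}$ in the worst case.

Often the party that wants the reward does not play the arm. An investor chooses a fund, the fund chooses a manager, and the manager chooses a stock. Guo, Wang and Zhu \cite{guo} modeled this as the \textit{hierarchical experts bandit problem}. A controller selects an expert in the first layer, that expert selects one in the second layer, and so on, until an expert in layer $R$ plays an arm. Everyone sees the reward, but nobody sees selections more than one layer down.

Their main question is how the regret grows with $R$. If every expert in the last layer plays UCB, they prove a bound that does not depend on $R$. The hierarchy becomes a real obstacle when some experts are \textit{bad}, that is, follow arbitrary strategies. With two bad experts per layer, they prove a lower bound $\Omega(R\log n)$ provided the other experts are ``reasonable and stable''. This leaves open whether better strategies can avoid the factor $R$, and whether any strategies attain it.

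We answer both questions and also find the worst-case regret. Let each layer have $L$ experts, of whom at most $b\ge 1$ are bad, and put
$$\lambda=\frac{L-1}{L-b}.$$
Table \ref{tb:main} shows the results. Linear growth in $R$ is unavoidable for every choice of strategies, already with one bad expert per layer. The rate $R\ln n$ is attainable exactly when the good experts form a majority. For the basic example of \cite{guo}, with $L=3$ and $b=2$, no strategies guarantee logarithmic regret, and the minimax regret is about $\sqrt{K2^Rn}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
criterion & case & optimal regret & theorems\\
\hline
fixed instance & $L>2b$ & $\Theta\big((\sum_{i\ge2}1/\Delta_i+R/\Delta_{\max})\ln n\big)$ & \ref{thm:log}, \ref{thm:maj}\\
 & $L\le 2b$ & $\tilde\Theta(\sqrt n)$ as a function of $n$ & \ref{thm:split}, \ref{thm:many}, \ref{thm:one}\\
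\hline
worst case & $b\ge2$ & $\tilde\Theta(\sqrt{K\lambda^Rn})$ & \ref{thm:minimax}, \ref{thm:many}\\
 & $b=1$ & $\tilde\Theta(\sqrt{(K+R)n})$, if $K$ is bounded or $n\ge4^R$ & \ref{thm:minimax}, \ref{thm:one}\\
\hline
\end{tabular}
\caption{Summary of results. Constants may depend on $L$, $\tilde\Theta$ hides powers of $\ln n$, and rates are capped at $n$. The fixed-instance lower bounds are for Bernoulli arms with means in $[1/4,3/4]$.}\label{tb:main}
\end{table}

Section \ref{sc:rel} compares these results with earlier work. Section \ref{sc:pre} defines the model and lists the facts we use. Sections \ref{sc:lb} and \ref{sc:ub} give the lower and upper bounds, and Section \ref{sc:con} says what remains open. The longer proofs are in Appendix \ref{app}.

\section{Related Work}\label{sc:rel}

Lai and Robbins \cite{lai} proved the logarithmic lower bound for stochastic bandits, and UCB \cite{ucb} attains its order. The $\sqrt{Kn}$ lower bound is from \cite{exp3}. We use the change-of-measure methods of \cite{exp3,gms}.

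The closest work is \cite{guo}. We take from it the model and the idea of a chain of bad experts that forwards every decision to the worst arm. Its upper bounds either require the whole last layer to play UCB, or take $R=1$ and assume that the controller rarely selects a bad expert.

One layer of learning experts is also studied under the name of corralling \cite{corral,arora}. Pacchiano et al.\ \cite{pacchiano} show that a controller can suffer regret of nearly $\sqrt n$ even when one base algorithm has logarithmic regret. Theorem \ref{thm:split} is of this kind, but it holds however the good experts are designed and although they see every arm played. Deeper hierarchies are studied by Kao, Wei and Subramanian \cite{kao} with stochastic rewards and by Hou \cite{hou} with adversarial ones. In both, the hierarchy is a tree and every agent follows its prescribed algorithm. The bound in \cite{kao} is exponential in the depth because the number of arms is. Our exponential lower bound holds with two arms and three experts per layer.

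Vial, Shakkottai and Srikant \cite{vial1,vial2} study bandits with malicious agents. There a malicious agent only gives advice, and each honest agent plays arms itself. In bandits with corruptions \cite{lyk}, an adversary with a budget alters rewards. Our bad experts have no budget and cannot alter rewards, but they take over every decision that reaches them.

Byzantine routing protocols locate faulty nodes or links and then avoid them \cite{odsbr,barak,knockel}, using explicit messages and often cryptography. Theorem \ref{thm:maj} follows the same plan with neither. It also borrows intersecting quorums \cite{quorum} and signalling through rewards \cite{sic}. Our lower bounds adapt three familiar ideas: the logarithmic delay of change detection \cite{lorden}, the two-worlds argument of Byzantine agreement \cite{dolev}, and the combination lock of reinforcement learning \cite{lock}.

\section{Preliminaries}\label{sc:pre}

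\subsection{Model Setting}

An \textit{instance} $\nu$ consists of $K\ge2$ reward distributions on $[0,1]$. For the analysis we number the arms so that their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$. We put $\Delta_i=\mu_1-\mu_i$, so that $\Delta_{\max}=\Delta_K$. An instance is \textit{regular} if its arms are Bernoulli with means in $[1/4,3/4]$.

Each of the layers $1,\dots,R$ has $L$ experts, indexed by $[L]=\{1,\dots,L\}$. Layer $0$ is the controller $B$, and layer $R+1$ is the set of arms. A \textit{node} is a member of any layer. In round $t$, the node $a^0(t)=B$ is called, and for $k=0,\dots,R$ the called node $a^k(t)$ selects the node $a^{k+1}(t)$ to be called in the next layer. The arm $I_t=a^{R+1}(t)$ gives a fresh sample $X(t)$ from its distribution.

As in \cite{guo}, every member of layer $k$ then observes $(a^{k+1}(t),X(t))$. An expert also remembers the rounds in which it was called; among our upper bounds, only Theorem \ref{thm:maj} uses this. We call a quantity \textit{public} if it is a function of the rewards alone, since all layers can then compute it.

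A \textit{protocol} $\Pi$ prescribes a strategy for $B$ and for each expert. It may depend on $n,K,R,L,b$. Before the first round, an adversary makes at most $b$ experts in each layer \textit{bad}, where $1\le b\le L-1$. The controller and the remaining experts are \textit{good}: they follow the protocol and are not told who is bad. The bad experts know the protocol, the instance and everything that has happened so far, and they jointly select as they wish. The \textit{total regret} and the \textit{minimax regret} are
$$R_n^*(\Pi,\nu)=\sup_{\text{adversaries}}\E\Big[\sum_{t=1}^n\Delta_{I_t}\Big],\qquad V_n=\inf_\Pi\sup_\nu R_n^*(\Pi,\nu).$$

We write the lower bound proofs for deterministic protocols. Each bounds the average regret under a fixed random construction, so conditioning on the random seeds extends it to randomized protocols. The letter $C$ denotes absolute constants, and $c_L,C_L$ denote positive constants depending only on $L$.

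\subsection{Basic Facts}

Let $\kl(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

\begin{fact}[Regret of UCB1, Theorem 1 in \cite{ucb}]\label{f:ucb}
Over $n$ rounds of an ordinary bandit problem, UCB1 has regret at most $8\sum_{i\ge2}(\ln n)/\Delta_i+5K$.
\end{fact}

\begin{fact}[Distribution-dependent lower bound \cite{lai,gms}]\label{f:lr}
If a bandit strategy has regret $o(n^a)$ for all $a>0$ on all Bernoulli instances, then on each of them its regret is at least $(1-o(1))\sum_{i\ge2}\Delta_i\ln n/\kl(\mu_i,\mu_1)$.
\end{fact}

The proof in \cite{gms} compares two runs of length $n$, so it also covers strategies that know $n$.

\begin{fact}[Azuma--Hoeffding inequality \cite{hoeffding}]\label{f:azuma}
A sum of $N$ martingale differences, each confined to a predictable interval of length $1$, exceeds $x>0$ with probability at most $\exp(-2x^2/N)$.
\end{fact}

\begin{fact}[Divergence inequalities]\label{f:kl}
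For probability measures $P,Q$, an event $E$ and a random variable $Z\in[0,1]$, we have $\kl(P(E),Q(E))\le\KL(P\|Q)$ and $|\E_PZ-\E_QZ|\le\sqrt{\KL(P\|Q)/2}$. Also $\kl(p,q)\ge p\ln(1/q)-\ln2$, and $\kl(p,q)\le6(p-q)^2$ when $q\in[1/4,3/4]$.
\end{fact}

\section{Regret Lower Bounds}\label{sc:lb}

We first show that linear growth in $R$ needs no assumption on the good experts.

\begin{theorem}\label{thm:log}
For every regular instance $\nu$ and all protocols $\Pi_n$, even protocols that know $\nu$,
$$\liminf_{n\to\infty}\frac{R_n^*(\Pi_n,\nu)}{\ln n}\ge\frac{R}{24L\Delta_K}.$$
\end{theorem}

The bad experts in the proof follow the protocol for a while and then defect, one layer at a time from the bottom. The layers above a defector can notice the change only through the rewards. The following lemma measures the cost.

\begin{lemma}\label{lm:sleep}
Let $\nu$ be regular, $r=\min\{R,n\}$, $N=\lfloor n/r\rfloor$ and $0<m\le N/(2L)$. Every protocol satisfies
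$$R_n^*(\Pi,\nu)\ge r\min\Big\{\frac{m\Delta_K}{2L},\ \frac{1}{6\Delta_K}\kl\Big(\frac1{2L},\frac mN\Big)\Big\}.$$
\end{lemma}

\begin{proof}
Split the first $rN$ rounds into intervals $\mathcal T_R,\mathcal T_{R-1},\dots,\mathcal T_{R-r+1}$ of length $N$, in this order. For each of these indices $k$, draw $J_k\in[L]$ and $\tau_k\in\mathcal T_k$ uniformly and independently. The only bad expert of layer $k$ is $J_k$. It follows the protocol before round $\tau_k$ and selects $J_{k+1}$ from then on, where $J_{R+1}$ is arm $K$.

Fix $k$, and let $Y$ be the expected regret in $\mathcal T_k$. Until $\mathcal T_k$ ends, all members of layers $0,\dots,k-1$ follow the protocol, so $a^k(t)$ is a fixed function of $X(1),\dots,X(t-1)$. Let $P$ be the joint law of $J_k$, $\tau_k$ and the rewards up to the end of $\mathcal T_k$. Let $E$ be the event that $J_k$ is called in round $\tau_k$, and is called at most $m$ times from that round to the end of $\mathcal T_k$.

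Given $\tau_k$, the rewards before $\tau_k$ are independent of $J_k$, so $J_k$ is called in round $\tau_k$ with probability $1/L$. Every call of $J_k$ from then on ends at arm $K$. By Markov's inequality,
$$P(E)\ge\frac1L-\frac{Y}{m\Delta_K}.$$

Obtain $Q$ from $P$ by replacing the rewards in $\mathcal T_k$ with independent Bernoulli$(\mu_1)$ variables. Under $Q$, the pair $(J_k,\tau_k)$ is independent of the rewards. For each reward sequence, at most $Lm$ of the $LN$ possible pairs lie in $E$. Hence $Q(E)\le m/N$. By the chain rule and the convexity of $\kl$,
$$\KL(P\|Q)\le\sum_{t\in\mathcal T_k}\E\,\kl(\mu_{I_t},\mu_1)\le6\Delta_KY.$$
If $Y<m\Delta_K/(2L)$, then $P(E)\ge1/(2L)\ge m/N\ge Q(E)$, and Fact \ref{f:kl} gives $6\Delta_KY\ge\kl(1/(2L),m/N)$. Summing over the $r$ intervals proves the lemma.
\end{proof}

Theorem \ref{thm:log} follows by taking $m=\sqrt N$, since $\kl(1/(2L),N^{-1/2})\ge(\ln N)/(4L)-\ln2$.

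Without a good majority, the regret is not logarithmic at all.

\begin{theorem}\label{thm:split}
Suppose $L\le2b$. For every regular instance $\nu$, every $n\ge\Delta_K^{-2}$ and every protocol, even one that knows $\nu$, we have $R_n^*(\Pi,\nu)\ge\sqrt n/16$.
\end{theorem}

The last lower bound concerns the worst case. Note that $\lambda=1$ when $b=1$, and $\lambda\ge1+1/L$ when $b\ge2$.

\begin{theorem}\label{thm:minimax}
For all $n,K,R$ and $1\le b<L$,
$$V_n\ge c_L\min\Big\{n,\sqrt{(K\lambda^R+R)\,n}\Big\}.$$
\end{theorem}

Both proofs are in Appendix \ref{app}. For the term $K\lambda^R$, each bad expert always selects one fixed bad expert of the next layer, as in \cite{guo}. This exposes that expert, because the whole layer above sees it being selected. The other $b-1$ bad experts stay hidden among the remaining $L-1$, which explains the value of $\lambda$.

\section{Regret Upper Bounds}\label{sc:ub}

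We begin with the case of a good majority.

\begin{theorem}\label{thm:maj}
Suppose $L>2b$. There are deterministic protocols $\Pi_n$ such that, for every instance $\nu$,
$$\limsup_{n\to\infty}\frac{R_n^*(\Pi_n,\nu)}{\ln n}\le\sum_{i=2}^K\frac{16}{\Delta_i}+\frac{32\,bR}{\Delta_K}.$$
\end{theorem}

When nobody deviates, a protocol is an ordinary bandit strategy and Fact \ref{f:lr} applies to it. Together with Theorem \ref{thm:log}, this shows that both terms are necessary on regular instances, up to a factor depending only on $L$.

The difficulty is that only the last layer sees a wrong arm being played, and it can speak to the others only through the rewards. An exponentially small fraction of the paths consists of good experts, so testing every path at confidence $1-1/n$ would put an exponential factor in front of $\ln n$. We therefore separate two tasks. An alarm says only that someone has deviated; it is very reliable and costs $O(\ln n/\Delta_K)$ at any depth. A hearing then names a bad expert; it is less reliable but takes $o(\ln n)$ rounds. The lower-order term does depend exponentially on $R$.

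The next two bounds hold for every $n$ and need no majority. Put $\Lambda=2\ln(2nKRL)$.

\begin{theorem}\label{thm:many}
Suppose $2\le b<L$. There is a deterministic protocol such that, for every instance,
$$R_n^*(\Pi,\nu)\le C_LR^{3/2}\sqrt{K\lambda^Rn\Lambda}.$$
\end{theorem}

If $K\lambda^R\ge n$, the trivial bound $n$ matches Theorem \ref{thm:minimax}. Otherwise $K\le n$ and $R\le2L\ln n$, so Theorem \ref{thm:many} matches it up to a factor $C_L\ln^2n$. In particular $\lambda$ is the exact base of the exponential. The protocol works from the bottom up, and forces the adversary either to stop causing regret or to expose one bad expert in each layer.

When $b=1$, exposing one expert per layer leaves none hidden, and a sharper argument is available.

\begin{theorem}\label{thm:one}
Suppose $b=1$. There is a deterministic protocol such that, for every instance,
$$R_n^*(\Pi,\nu)\le C\min\Big\{\sqrt{KRn\Lambda},\ \sqrt{(K+R)n\Lambda}+2^R\Big\}.$$
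\end{theorem}

This matches Theorem \ref{thm:minimax} up to a factor of order $C_L\sqrt\Lambda$ when $K$ is bounded, and for every $K$ when $n\ge4^R$. The three protocols and their analyses are in Appendix \ref{app}.

\section{Conclusion}\label{sc:con}

The cost of a hierarchy with bad experts is governed by two thresholds. Whether the good experts form a majority decides between $R\ln n$ and $\sqrt n$ on a fixed instance. Whether a layer can contain a second bad expert decides between $\sqrt R$ and $\lambda^{R/2}$ in the worst case.

Some gaps remain. For $b=1$, large $K$ and $n<4^R$, we only place the minimax regret between about $\sqrt{(K+R)n}$ and $\sqrt{KRn}$. For $L\le2b$, we have not determined how the coefficient of $\sqrt n$ on a fixed instance depends on $R$. We have also not optimized the logarithmic factors or the constants that depend on $L$.

\appendix
\section{Complete proofs of the theorems}\label{app}

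\subsection{Proof for Theorem \ref{thm:split}}

Split the last layer into sets $S_1,S_2$ of size at most $b$. In world $j\in\{1,2\}$, the bad experts are exactly those of $S_j$. Put $\gamma=1/(4\Delta_K\sqrt n)\le1$. For an arm $i$, let $\Gamma_i$ be the law of the following pair $(i',X)$: the arm $i'$ is $K$ with probability $\gamma$ and is $i$ otherwise, and $X$ is a reward of $i'$.

In both worlds, each set keeps a \textit{record} of past arms and rewards. The called expert of the last layer applies its prescribed strategy to its own set's record and its own past calls, and obtains an arm $i$.
\begin{itemize}
\item If it is bad, it plays $i'=K$ with probability $\gamma$ and $i'=i$ otherwise. Then $(i',X(t))\sim\Gamma_i$.
\item If it is good, it plays $i$. The adversary then draws $i'$ from its conditional law under $\Gamma_i$ given $X=X(t)$.
\end{itemize}
In either case, the called expert's set records $(i,X(t))$ and the other set records $(i',X(t))$. The record of the good set is always the true history, so the good experts are indeed following the protocol.

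Consider the transcript listing $(a^1(t),\dots,a^R(t),i,X(t),i')$ for all rounds. In the two worlds, the called experts and $i$ are the same functions of the earlier transcript, and $i'$ has the same law given $i$ and $X(t)$. Only the mean of $X(t)$ differs: it is $\mu_i$ in one world and $(1-\gamma)\mu_i+\gamma\mu_K$ in the other. So the two laws of the transcript have divergence at most $6n\gamma^2\Delta_K^2=3/8$.

Let $N_j$ count the calls to $S_j$, so that $N_1+N_2=n$. Fact \ref{f:kl} gives $\E_1N_1+\E_2N_2\ge n/2$. The regret in world $j$ is at least $\gamma\Delta_K\E_jN_j$. Its average over the two worlds is therefore at least $\gamma\Delta_Kn/4=\sqrt n/16$. \qed

\subsection{Proof for Theorem \ref{thm:minimax}}

Apply Lemma \ref{lm:sleep} with $m=N/(4L)$ to a regular instance with $\Delta_K=1/(2\sqrt N)$. The regret is at least $c_Lr\sqrt N$, and $N\ge n/(2r)$. Hence
\begin{equation}\label{eq:rootR}
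V_n\ge c_L\min\{n,\sqrt{Rn}\}.
\end{equation}

It remains to prove $V_n\ge c_L\min\{n,\sqrt{K\lambda^Rn}\}$. Put $q=\lambda^{-R}/(K-1)$. If $q>1/2$, then $K\lambda^R<4$ and \eqref{eq:rootR} suffices. So assume $q\le1/2$. In the rest of this proof the arms are not ordered by their means.

The bad set $S_k$ of layer $k$ consists of expert $L$ and a uniformly random $(b-1)$-subset of $[L-1]$. A bad expert always selects expert $L$, or arm $K$ if it is in the last layer. Draw $i^*$ uniformly from $[K-1]$. All these choices are independent. Under $P$, arm $i^*$ is Bernoulli$(1/2+\varepsilon)$ and the others are Bernoulli$(1/2)$, where $\varepsilon=\min\{1/4,1/(7\sqrt{qn})\}$. Under $P_0$, all arms are Bernoulli$(1/2)$. Both measures include the random choices of $S_1,\dots,S_R,i^*$.

Under $P_0$, the rewards are independent of these choices. The node $a^{k+1}(t)$ is a function of the rewards and of $S_1,\dots,S_k$. For $k<R$, it can be good only if $a^k(t)$ is good, and any given expert lies outside $S_{k+1}$ with probability at most $1/\lambda$. Conditioning on the rewards and $S_1,\dots,S_k$ gives
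$$P_0(a^{k+1}(t)\text{ is good})\le\lambda^{-1}P_0(a^k(t)\text{ is good}).$$
In the same way, $P_0(I_t=i^*)\le P_0(a^R(t)\text{ is good})/(K-1)\le q$.

Let $N^*$ count the plays of $i^*$. Then $\KL(P_0\|P)\le6\varepsilon^2\E_0N^*\le6\varepsilon^2qn$. By Fact \ref{f:kl},
$$\E_PN^*/n\le q+\sqrt{3\varepsilon^2qn}\le3/4.$$
So the regret is at least $n\varepsilon/4$. Since $1/q\ge K\lambda^R/2$, this is the required bound. \qed

\subsection{Proof for Theorem \ref{thm:maj}}

Write $\Delta=\Delta_K$ and $u=\lceil\sqrt{\ln n}\rceil$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $\nu,K,R,L$, but not on the adversary.

A \textit{path} is a vector $\pi\in[L]^R$. It is \textit{good} if all its experts are good. The protocol keeps a public list of suspended experts for each layer. The lists start empty and never have more than $b$ entries. A path is \textit{live} if it contains no suspended expert. Since $L>2b$, a good live path always exists. The protocol alternates between watches and hearings, starting with a watch.

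\paragraph{Watches.} A watch consists of \textit{steps} of two rounds each. The \textit{signal} of a step is its first reward minus its second. Each step has a public \textit{probe} $(\pi,i,i')$, made of a live path and two arms. In both rounds, the good members of each layer $k<R$ select $\pi_{k+1}$.

The last layer starts every watch \textit{calm}. While it is calm, its good members play in both rounds the arm requested by a copy of UCB1. The copy is shared by the layer and persists across watches. It is updated with the first reward of the step, provided the requested arm was played in that round. If a different arm is played in either round, the last layer is \textit{alarmed} from the next step until the watch ends. While it is alarmed, its good members play $i$ in the first round and $i'$ in the second.

Steps are grouped into \textit{blocks} of $u$. Each step uses a probe maximizing the index $(S+u^{2/3})/N$. Here $N$ is the number of earlier uses of the probe in this block, and $S$ is the sum of their signals. The index is infinite if $N=0$, and ties are broken in a fixed order. The watch ends after a block if, for some $s$, its last $s$ signals sum to more than $2\sqrt{s\ln n}$.

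We say that layer $k$ sees a \textit{deviation} in round $t$ of a watch if $a^{k+1}(t)$ is not the node its good members were to select. A \textit{false stop} is the end of a watch in which layer $R$ saw no deviation.

\begin{lemma}\label{lm:watch}
(a) A false stop occurs within $n$ rounds with probability at most $n^{-2}$.

(b) Given any history up to the start of a watch, the expected regret from the step of its first deviation in layer $R$ until its end is at most $(32+o(1))(\ln n)/\Delta$.
\end{lemma}

\begin{proof}
(a) If layer $R$ sees no deviation, each step plays one arm twice. A sum of $s$ consecutive signals then equals a sum of $2s$ consecutive terms $\pm(X(t)-\mu_{I_t})$ with predictable signs. By Fact \ref{f:azuma}, such a sum exceeds $2\sqrt{s\ln n}$ with probability at most $n^{-4}$. There are at most $n^2$ intervals of rounds.

(b) Consider a block at whose start the last layer is alarmed, and fix a good live path $\pi^*$. The probe $(\pi^*,1,K)$ gives independent signals with mean $\Delta$ and variance at most $1$. By Kolmogorov's maximal inequality, with probability at least $1-u^{-1/3}$ this probe satisfies $S\ge N\Delta-u^{2/3}$ throughout the block.

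On that event its index is always at least $\Delta$, and so is the index of the chosen probe. Hence every probe that is used satisfies $S\ge N\Delta-u^{2/3}$ just before its last use, and $S\ge N\Delta-u^{2/3}-2$ after it. The signals of the block then sum to at least $u\Delta-L^RK^2(u^{2/3}+2)$. In any case they sum to at least $-u$. So for large $n$, their sum has conditional expectation at least $u\Delta/2$.

If necessary, let the watch continue beyond round $n$. Let $U$ be the number of its blocks that start alarmed, truncated at $n$, and put $x=u\,\E U$. The watch did not end before the last of these blocks, so their signals sum to at most $2\sqrt{Uu\ln n}+u$. Optional stopping and Jensen's inequality give
$$x\Delta/2\le2\sqrt{x\ln n}+u,\qquad\text{so}\qquad x\le(16+o(1))\frac{\ln n}{\Delta^2}.$$
Including the block of the first deviation, the expected number of rounds is at most $2x+2u$. Each costs at most $\Delta$.
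\end{proof}

\paragraph{Reports.} After a watch, each layer $1\le k\le R$ has a \textit{report} $m_k$, known to all its good members. If the layer saw no deviation, $m_k=0$. Otherwise $m_k=\pi_k$, where $\pi$ is the path of the probe in the round of its first deviation.

Suppose $m=(m_1,\dots,m_R)\ne0$, and let $k$ be the least index with $m_k\ne0$. Layer $k-1$ saw no deviation; for $k=1$ this holds because $B$ is good. So the expert called in the round of the deviation really was $\pi_k$. Therefore
\begin{equation}\label{eq:report}
\text{the first nonzero report names a bad expert that is not yet suspended.}
\end{equation}

\paragraph{Hearings.} A hearing with parameter $w$ makes $m$ public. Reports are written in binary with fixed length. For each path $\pi\in[L]^R$ in turn, live or not, we do the following. Selections that are not specified are arbitrary.
\begin{enumerate}
\item For $k=1,\dots,R-1$, expert $\pi_k$ appends $m_k$ to the string it has received and sends the result to $\pi_{k+1}$, one bit per round. In these rounds the layers above $k$ select along $\pi$. Expert $\pi_k$ selects $\pi_{k+1}$ to send $1$, and another expert to send $0$. The receiver reads the bit from whether it was called.
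\item All layers above the last now select along $\pi$. Expert $\pi_R$ plays each arm $w$ times. Let $i^+$ and $i^-$ be the arms with the largest and smallest sample means.
\item Expert $\pi_R$ appends $m_R$ to its string. For each bit, it plays $i^+$ for $w$ rounds and then $i^-$ for $w$ rounds if the bit is $1$, and uses the opposite order if it is $0$. Everyone reads the bit by comparing the two sums of rewards.
\end{enumerate}
The \textit{verdict} is a vector $\hat m\in\{0,\dots,L\}^R$ for which there are sets $G_k\subseteq[L]$ of size $L-b$ such that every path in $G_1\times\dots\times G_R$ was read as $\hat m$. We take the first such vector in a fixed order, or $0$ if there is none. The expert named by the first nonzero entry of $\hat m$ is suspended, unless its layer's list already has $b$ entries.

\begin{lemma}\label{lm:hear}
A hearing lasts $O(w)$ rounds. Given any history up to its start, $\hat m\ne m$ with probability $O(e^{-w\Delta^2/32})$.
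\end{lemma}

\begin{proof}
The length is clear. On a good path, step 1 has no errors. By Fact \ref{f:azuma} and a union bound, except with the stated probability, every average of $w$ rewards in steps 2 and 3 of every good path is within $\Delta/8$ of its mean. Then $\mu_{i^+}-\mu_{i^-}\ge\Delta/2$ on these paths, and each of them is read as $m$. Choosing each $G_k$ among the good experts shows that $m$ qualifies as a verdict. Since $L-b>b$, every product $G_1\times\dots\times G_R$ contains a good path, so no other vector qualifies.
\end{proof}

\paragraph{Schedule and total regret.} Each of the first $bR$ watches is followed by a hearing with $w=u$. If watch $bR+1$ ends, we empty all lists and start the next watch without a hearing. Every later watch is followed by a hearing with $w=\lceil\ln^2n\rceil$.

First consider the calm steps in which layer $R$ sees no deviation. Whether UCB1 is updated is decided before the reward is drawn, so it runs on an ordinary bandit problem for at most $n$ steps. By Fact \ref{f:ucb}, these calm steps cost at most $16\sum_{i\ge2}(\ln n)/\Delta_i+10K$. Call all other regret \textit{extra}.

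By Lemmas \ref{lm:watch} and \ref{lm:hear}, the first $bR$ watches and their hearings have expected extra regret at most $(32bR+o(1))(\ln n)/\Delta$. Let $E$ be the event that they include a false stop or a wrong verdict. It has probability $O(e^{-u\Delta^2/32})$ and is determined before watch $bR+1$ starts.

Outside $E$, each of these hearings suspends a new bad expert, by \eqref{eq:report}. If watch $bR+1$ is reached, all bad experts are therefore suspended. Every live path is then good and no deviation is possible. So there is no further extra regret unless a false stop occurs, which contributes at most $n\cdot n^{-2}$.

On $E$, watches $bR+1,\dots,2bR+1$ and their hearings have conditional expected extra regret $O(\ln^2n)$. This contributes $O(e^{-u\Delta^2/32}\ln^2n)=o(1)$. The lists are empty when watch $bR+2$ starts. By the same argument as before, extra regret from watch $2bR+2$ onward requires a false stop or a wrong verdict in one of the first $bR$ long hearings. This has probability $o(1/n)$ and contributes $o(1)$. Adding the terms proves the theorem. \qed

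\subsection{A concentration event}\label{app:conc}

The two remaining proofs use the following notation. A \textit{unit} is a node, or the set of experts $\{2,\dots,L\}$ of one layer. There are at most $2KRL$ units. Given an interval of rounds, let $N_v$ be the number of its rounds in which the unit $v$ is called, and let $\sum^v$ denote a sum over those rounds. With probability at least $1-1/n$, all units and intervals satisfy
\begin{equation}\label{eq:conc}
\Big|\sum\nolimits^v\big(\mu_{I_t}-X(t)\big)\Big|\le\sqrt{\Lambda N_v}.
\end{equation}
Indeed, whether $v$ is called is decided before the reward is drawn. So Fact \ref{f:azuma} applies to the first $N$ calls of $v$ from a given round on, padded with zeros if there are fewer. A union bound over $v$, $N$ and the starting round gives failure probability at most $4KRLn^2e^{-2\Lambda}\le1/n$. Failure adds at most $1$ to the expected regret, so from now on we assume \eqref{eq:conc}.

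Given a public level $\theta$, the \textit{shortfall} of $v$ on an interval is $s_v=\sum^v(\theta-X(t))$. Layer $k$ can compute the shortfalls of the units of layer $k+1$. The total shortfall $s_B$ is public.

\subsection{Proof for Theorem \ref{thm:many}}

Put $M_R=K$ and $M_k=\lambda M_{k+1}+L$ for $0\le k<R$, and let $F=\sum_{k=0}^R(LM_k+1)$. Since $\lambda-1\ge1/L$, we have $M_k\le(K+L^2)\lambda^{R-k}$ and $F\le C_LK\lambda^R$.

\paragraph{Attempts.} An \textit{attempt} has public parameters $\theta\le1$ and $0<\eta\le1$. It tests the hypothesis $|\theta-\mu_1|\le\eta$. Put
$$\ell=\lfloor\Lambda/\eta^2\rfloor,\qquad\xi=2\Lambda/\eta,\qquad h_k=(2(R-k)+3)\,\xi\quad(0\le k\le R+1).$$
Each layer $0\le k\le R$ keeps a \textit{pointer} $p_k$ to a node of layer $k+1$, and its good members always select that node. At the start of an attempt, the pointers are at fixed nodes and nobody is excluded.

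The attempt is divided into epochs. An epoch \textit{fails}, and ends, as soon as its total shortfall exceeds $Lh_0$. If it completes $\ell$ rounds without failing, it \textit{passes}. After a failed epoch, a node $v$ of layer $k$ is \textit{blamed} if its shortfall in that epoch exceeds $h_k$. Every pointer whose node is blamed then advances to the next node in cyclic order, skipping any excluded expert.

The failed epochs are counted off into stages $k=R,R-1,\dots,0$. Stage $k$ lasts for $LM_k+1$ of them. At the end of stage $k\ge1$, layer $k-1$ \textit{excludes} the expert of layer $k$ that was blamed most often in this stage, and moves its pointer off that expert if necessary. If stage $0$ ends, the attempt is \textit{refuted}. Epochs, stages and refutation are all public.

\begin{lemma}\label{lm:attempt}
If $|\theta-\mu_1|\le\eta$, the attempt is never refuted.
\end{lemma}

\begin{proof}
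In a given epoch, let $y_v=\sum^v\Delta_{I_t}$. By \eqref{eq:conc},
$$|s_v-y_v|\le\eta\ell+\sqrt{\Lambda\ell}\le\xi.$$
The best arm has $y_v=0$ and threshold $h_{R+1}=\xi$, so it is never blamed. If a good node $v$ of layer $k\le R$ is blamed, then so is $p_k$. Indeed, every call of $v$ goes to $p_k$, so $y_{p_k}\ge y_v$ and $s_{p_k}\ge s_v-2\xi>h_{k+1}$.

We prove the following claim by downward induction on $k$.
\begin{quote}
Once a bad expert has been excluded in each of the layers $k+1,\dots,R$, at most $M_k$ later epochs blame a good node of layer $k$.
\end{quote}
Every such epoch advances $p_k$, so it suffices to bound the number $A$ of later advances of $p_k$. For $k=R$, the pointer never leaves the best arm, so $A<K$. For $k<R$, the pointer cycles through $L-1$ experts, of whom at least $L-b$ are good. It leaves a good expert only after an epoch that blames that expert. By induction, $(L-b)\lfloor A/(L-1)\rfloor\le M_{k+1}$. Hence $A\le\lambda M_{k+1}+L=M_k$, which proves the claim.

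Now suppose that all experts excluded before stage $k\ge1$ are bad. In a failed epoch, the $L$ shortfalls of layer $k$ sum to more than $Lh_k$, so some expert of that layer is blamed. The expert blamed most often in stage $k$ is therefore blamed more than $M_k$ times. By the claim it is bad. So every excluded expert is bad.

Finally, every failed epoch blames the good node $B$. By the claim, stage $0$ contains at most $M_0$ failed epochs, so it does not end.
\end{proof}

\paragraph{The protocol.} Put $\eta_*=\sqrt{RF\Lambda/n}$. If $\eta_*\ge1$, the theorem follows from the trivial bound $n$, so assume $\eta_*<1$. Start an attempt with $\theta=\eta=1$.
\begin{itemize}
\item When an attempt is refuted, replace $\theta$ by $\theta-\eta$ and start a new attempt.
\item When an epoch passes and $\eta>\eta_*$, halve $\eta$ and start a new attempt.
\item When an epoch passes and $\eta\le\eta_*$, continue the same attempt.
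\end{itemize}
Thus $\eta>\eta_*/2$ throughout.

\paragraph{Total regret.} We always have $\theta\ge\mu_1$. This holds at the start, and if it holds in a refuted attempt, then Lemma \ref{lm:attempt} gives $\theta>\mu_1+\eta$. By \eqref{eq:conc}, every epoch therefore satisfies
\begin{equation}\label{eq:epoch}
\sum\Delta_{I_t}\le\sum(\theta-\mu_{I_t})\le Lh_0+1+\xi\le C_LR\Lambda/\eta.
\end{equation}
In a passing epoch, the second sum is at least $\ell(\theta-\mu_1)$, and $\ell\ge\Lambda/(2\eta^2)$. So $\theta-\mu_1\le C_LR\eta$ whenever a new value of $\eta$ is adopted. This also holds at the start.

Each refutation lowers $\theta$ by $\eta$. Hence each value of $\eta$ has at most $C_LR$ attempts and at most $C_LRF$ failed epochs. A value $\eta>\eta_*$ has at most one passing epoch. The only value $\eta\le\eta_*$ has at most $n/\ell$ passing epochs. At most one epoch is cut off by the horizon. Summing \eqref{eq:epoch} over the geometric sequence of values of $\eta$ bounds the regret by
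$$C_L\Big(\frac{R^2F\Lambda}{\eta_*}+Rn\eta_*\Big)=2C_LR^{3/2}\sqrt{F\Lambda n}.$$
Since $F\le C_LK\lambda^R$, the theorem follows. \qed

\subsection{Proof for Theorem \ref{thm:one}}

Divide each layer of experts into two \textit{classes}, $\{1\}$ and $\{2,\dots,L\}$. To select a class means to select its first member. Since $b=1$, at least one class contains only good experts. For the analysis, fix such a class in each layer and call it \textit{clean}. We also regard $B$ as clean. The last layer keeps a set $\mathcal A$ of arms, which is not public.

\paragraph{Runs.} A \textit{run} has public parameters $\theta\le1$, $0<\varepsilon\le1$ and $T$. Put $H=\Lambda/\varepsilon$. The run keeps a public \textit{frontier} $f$, which starts at $R$. Good nodes act as follows.
\begin{itemize}
\item Layer $R$ plays an arm of $\mathcal A$ that has been played least often in this run.
\item A layer $k$ with $f\le k<R$ selects the class on which it has settled.
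\item A layer $k<f$ follows a spreading rule. Under rule (a), it selects the class that was not called in the previous round. Under rule (b), it selects the class called less often in this run. All layers use the same rule, with ties broken in a fixed order.
\end{itemize}
The run is divided into epochs. An epoch ends as soon as its total shortfall exceeds $2H$. If $f\ge1$, layer $f-1$ then settles on the class of layer $f$ with the smaller shortfall in that epoch, and $f$ decreases by one. If $f=0$, the run \textit{aborts}. A run that does not abort ends after $T$ rounds.

There are at most $R+1$ epochs, so the total shortfall of a run never exceeds $3(R+1)H$. Put $(p,D)=(1/(R+1),1)$ for rule (a), and $(p,D)=(1/2,2^{R+1})$ for rule (b).

\begin{lemma}\label{lm:run}
Suppose every arm of $\mathcal A$ has mean at least $\theta+\varepsilon$. Then the run does not abort, and the clean class of layer $R$ is called in at least $pT-D$ of its $T$ rounds.
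\end{lemma}

\begin{proof}
We show by induction that layers settle only on clean classes. If this has held so far, every call of the clean class $v$ of layer $f$ reaches the clean class of layer $R$ and ends in $\mathcal A$. By \eqref{eq:conc}, its shortfall in the current epoch is at most $-\varepsilon N_v+\sqrt{\Lambda N_v}\le H/4$. So if the total shortfall exceeds $2H$, then $f\ge1$ and the clean class has the smaller shortfall. This completes the induction and shows that the run does not abort.

Under rule (a), suppose the class called in layer $k+1$ is not clean in two consecutive rounds $t-1,t$ of the run. A good member of layer $k$ would have selected the clean class in round $t$, whether it was spreading or settled. So the class called in layer $k$ in round $t$ is not clean. Thus $j+1$ consecutive unclean rounds in layer $k+1$ give $j$ consecutive unclean rounds in layer $k$. As $B$ is clean, layer $R$ cannot have $R+1$ consecutive unclean rounds, which gives the bound.

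Under rule (b), let $d_k(t)$ be the number of clean calls minus the number of other calls in layer $k$, in the first $t$ rounds of the run. We claim that $|d_k(t)|\le2^k-1$ as long as $f\ge k$. This is clear for $k=1$. Suppose $f\ge k+1$ and $d_{k+1}(t)\ne0$, and let $s$ be the first round after the last zero of $d_{k+1}$. In rounds $s+1,\dots,t$, each clean call in layer $k$ lowers $|d_{k+1}|$ by one, and each other call raises it by at most one. Hence
$$|d_{k+1}(t)|\le1-\big(d_k(t)-d_k(s)\big)\le2^{k+1}-1,$$
which proves the claim. So an epoch of $x$ rounds with frontier $f$ has at least $x/2-2^f$ clean calls in layer $f$; for $f=0$ this is trivial. All these calls reach the clean class of layer $R$. Summing over the epochs gives at least $T/2-2^{R+1}$ of them.
\end{proof}

\paragraph{The protocol.} Put $W=17K/p+3(R+1)$. Phase $j=0,1,\dots$ uses
$$\varepsilon=\varepsilon_j=\tfrac18\big(\tfrac34\big)^j,\qquad T=T_j=\lceil W\Lambda/\varepsilon^2+D/p\rceil.$$
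We keep a public number $\alpha$. At the start of each phase, the following will hold:
\begin{equation}\label{eq:inv}
\mu_1\in[\alpha,\alpha+8\varepsilon]\subseteq[0,1],\qquad1\in\mathcal A,\qquad\Delta_i\le8\varepsilon\ \text{ for all }i\in\mathcal A.
\end{equation}
Initially $\alpha=0$ and $\mathcal A$ contains all arms. A phase consists of two runs.

The first run has $\theta=\alpha-9\varepsilon$, so Lemma \ref{lm:run} applies. Good experts play a least played arm of $\mathcal A$ at least $17K\Lambda/\varepsilon^2$ times. So each arm of $\mathcal A$ is played at least $16\Lambda/\varepsilon^2$ times, and by \eqref{eq:conc} its sample mean in this run is accurate to $\varepsilon/4$. The last layer keeps the arms of $\mathcal A$ whose sample mean is within $\varepsilon/2$ of the largest in $\mathcal A$. Arm $1$ is kept, and every kept arm has $\Delta_i\le\varepsilon$.

The second run has $\theta=\alpha+4\varepsilon$. If it aborts, Lemma \ref{lm:run} shows that $\mu_1-\varepsilon<\theta+\varepsilon$. Then $\mu_1<\alpha+6\varepsilon$, and we leave $\alpha$ unchanged. If it does not abort, \eqref{eq:conc} gives
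$$T(\theta-\mu_1)\le3(R+1)H+\sqrt{\Lambda T}\le2\varepsilon T.$$
Then $\mu_1\ge\alpha+2\varepsilon$, and we increase $\alpha$ by $2\varepsilon$. Since $6\varepsilon_j=8\varepsilon_{j+1}$, \eqref{eq:inv} holds for the next phase in both cases.

\paragraph{Total regret.} Both runs have $\mu_1-\theta\le17\varepsilon$. So the regret of a run, even one cut off by the horizon, is at most
$$17\varepsilon T+3(R+1)H+\sqrt{\Lambda T}\le19\varepsilon T.$$
If $J$ is the last phase started, the total is at most $C(W\Lambda/\varepsilon_J+D/p)$. If $J\ge1$, the first run of phase $J-1$ was completed, so $W\Lambda/\varepsilon_{J-1}^2\le n$. If $J=0$, the regret is at most $n$, and $n\le2T_0\le C(W\Lambda+D/p)$. In both cases the regret is at most
$$C\big(\sqrt{W\Lambda n}+\min\{n,D/p\}\big).$$
Rule (a) has $W\le CKR$ and $\min\{n,D/p\}\le\sqrt{(R+1)n}$. Rule (b) has $W\le C(K+R)$ and $D/p=2^{R+2}$. The protocol uses the rule with the smaller bound. \qed

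\end{document}
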